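# Smoothed Coordinate Descent with Hard Constraints: A Convergence Dichotomy

Claude

*Autonomous unpublished manuscript*

Coordinate descent on a smoothed dual is a standard way to solve linear programming (LP) relaxations of maximum a posteriori (MAP) problems. Its known general rates grow with the magnitude of the potentials, so they are vacuous once a model forbids some configurations. We determine which languages of hard constraints admit a polynomial rate. If the constraints have a weak near-unanimity polymorphism, a pruning phase followed by ordinary smoothed updates reaches duality gap $\epsilon$ in polynomially many steps, for arbitrary scores. The pruning is itself carried out by coordinate descent. For every other language, exponentially many updates can be necessary, whatever their order, even when there is nothing to prune. The boundary is that of the dichotomy theorem for constraint satisfaction, but neither direction uses a complexity assumption.

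## 1.1 Introduction

Structured prediction models often combine scores with rules. A decoder must output a codeword, a segmentation must respect the nesting of parts, and a relational model must obey logical implications. In a graphical model, such a rule is a factor with value $-\infty$ on the forbidden configurations. The LP relaxation still makes sense and the usual message passing updates still apply, but the guarantee on their speed is lost.

Meshi, Jaakkola and Globerson (2014) showed that greedy coordinate minimization on the smoothed dual reaches accuracy $\epsilon$ in $O(\tau B^2/\epsilon)$ updates. Here $\tau$ is the smoothing parameter and $B$ bounds the dual variables. Their Lemma 1.9 bounds $B$ through the magnitude of the potentials, and they recover primal points by mixing with the uniform distribution. Both steps need all configurations to be allowed. The later rates of Lee et al. (2020) also depend polynomially on the largest absolute potential.

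With forbidden configurations, polynomial bounds are known for particular structures, such as parity checks (Burshtein, 2009) and matrix scaling (Linial et al., 2000). General analyses take a dual bound as an input, to be established case by case (Peyré, 2026). Some restriction is to be expected. MAP relaxations encode arbitrary LPs (Průša and Werner, 2015), and scaling a three-dimensional array can require exponentially large dual variables (Franks and Reichenbach, 2021).

We identify the exact restriction on the constraint language. It is the algebraic condition that separates tractable from NP-complete constraint satisfaction problems (Bulatov, 2017; Zhuk, 2020). This is unexpected, since our algorithm neither decides feasibility nor calls a constraint solver, and the MAP problems it bounds are generally NP-hard. The explanation is that under this condition the consistency equations of the LP are flow conservation equations on an auxiliary graph. Messages can then be rerouted along a spanning forest, which makes them small.

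The flow representation rests on a description of linear dependencies among local functions (Theorem 1.3). Such dependencies are also the subject of the ideal membership problem (Bulatov and Rafiey, 2020), whose complexity was recently classified in terms of the same condition (arXiv:2612.40016). We prove Theorem 1.3 in full but claim no priority for it. Our contributions are the flow representation, the polynomial dual and primal rates, and the matching classification of the exponential cases.

We first set up the relaxation and the updates. We then bound the dual variables, derive the dual and primal rates, and prove the lower bounds.

## 1.2 MAP and LP Relaxations with Hard Constraints

Let the variables take labels in a set $D$ of size $d\ge2$. A factor $c$ is a set of at most $k$ variables. We call variables and factors *regions*, denote them by $\alpha$, and let $m$ be their number. Each region has a set of allowed tuples $A_\alpha\subseteq D^\alpha$ and a score $\theta_\alpha:A_\alpha\to\mathbb R$. An assignment $x$ is *feasible* if $x_\alpha\in A_\alpha$ for all $\alpha$. We write MAP for the maximum of $f(x)=\sum_\alpha\theta_\alpha(x_\alpha)$ over feasible $x$.

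A *pseudomarginal* $\mu$ consists of a probability distribution $\mu_\alpha$ on each $A_\alpha$. It is *consistent* if the marginal $\mu_c(x_i)$ of $\mu_c$ equals $\mu_i(x_i)$ whenever $i\in c$. The relaxation is
$$\mathrm{LP}=\max\{\theta\cdot\mu:\ \mu\text{ a consistent pseudomarginal}\}\ \ge\ \mathrm{MAP}.$$

The model is *arc consistent* if every $A_\alpha$ is nonempty and each projection $\pi$ from $A_c$ to a variable $i\in c$ has image $A_i$. Arc consistency is enforced by repeating $A_i\leftarrow A_i\cap\pi(A_c)$ and $A_c\leftarrow A_c\cap\pi^{-1}(A_i)$. This changes neither MAP nor LP, and an empty set proves infeasibility.

For a collection $u=(u_\alpha)$ of functions, let $\|u\|_{\rm osc}=\sum_\alpha(\max u_\alpha-\min u_\alpha)$. We use
$$\Theta=\|\theta\|_{\rm osc},\qquad N=md^k,\qquad H=mk\log d .$$

### 1.2.1 The Smoothed Dual

Assume arc consistency. The dual variables are messages $\delta_{ci}:A_i\to\mathbb R$ for $i\in c$. Both the number of dual coordinates and the number of allowed tuples are at most $N$. Define
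$$(L\delta)_i(x_i)=\sum_{c\ni i}\delta_{ci}(x_i),\qquad (L\delta)_c(x_c)=-\sum_{i\in c}\delta_{ci}(x_i),\qquad\theta^\delta=\theta+L\delta .$$
The entries of $L^\top\mu$ are the inconsistencies $\mu_i(x_i)-\mu_c(x_i)$. The dual and its smoothed version are
$$F_\infty(\delta)=\sum_\alpha\max\theta^\delta_\alpha,\qquad F_\tau(\delta)=\frac1\tau\sum_\alpha\log\sum_{x_\alpha\in A_\alpha}e^{\tau\theta_\alpha^\delta(x_\alpha)} .$$
The function $F_\tau$ is nonincreasing in $\tau$, and $F_\infty\le F_\tau\le F_\infty+H/\tau$. Every pseudomarginal satisfies
$$F_\infty(\delta)\ge\theta\cdot\mu+\delta\cdot L^\top\mu ,\tag{1.1}$$
so $F_\infty(\delta)\ge\mathrm{LP}$.

Let $\mu(\delta)$ be the pseudomarginal with $\mu_\alpha\propto e^{\tau\theta^\delta_\alpha}$. Then $\nabla F_\tau(\delta)=L^\top\mu(\delta)$. The total entropy of $\mu(\delta)$ is at most $H$, which gives
$$F_\tau(\delta)\le\theta\cdot\mu(\delta)+\delta\cdot L^\top\mu(\delta)+H/\tau .\tag{1.2}$$

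We call $\delta$ and $\delta'$ *equivalent* if they differ by an element of $\ker L$ plus a constant in each message. Equivalent points have the same $F_\tau$ and the same $\mu(\cdot)$. They also give the same value of $\delta\cdot L^\top\mu$ for every pseudomarginal $\mu$.

### 1.2.2 Constraint Languages

A *language* $\Gamma$ is a set of relations on $D$. We always assume that it contains every singleton $\{a\}$, so that variables can be observed. In a *$\Gamma$-model*, each $A_\alpha$ is defined by a conjunction, possibly empty, of constraints from $\Gamma$ on the variables of $\alpha$. The scores are unrestricted.

A relation is *closed* under $g:D^p\to D$ if applying $g$ coordinatewise to $p$ of its tuples always gives one of its tuples. If all relations of $\Gamma$ are closed, $g$ is a *polymorphism*. An operation with $p\ge2$ is a *weak near-unanimity* (WNU) operation if
$$g(a,\dots,a)=a,\qquad g(b,a,\dots,a)=g(a,b,\dots,a)=\dots=g(a,\dots,a,b).$$
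Examples are minimum for Horn clauses, majority for 2-clauses, and $a\oplus b\oplus c$ for parity checks. For finite $\Gamma$, feasibility is decidable in polynomial time if there is a WNU polymorphism, and is NP-complete otherwise (Bulatov, 2017; Zhuk, 2020). Our proofs do not use that theorem.

Our main result counts the updates of Section 1.3, in exact arithmetic. Hidden constants depend only on $\Gamma$ and $k$.

**Theorem 1.1.**

*(a) Suppose $\Gamma$ has a WNU polymorphism, and fix $k$. On any $\Gamma$-model, Algorithm 1.1 makes $O(m^7)$ updates. It either proves infeasibility or returns a pruned model with the same feasible assignments. On the pruned model, for any scores and any $0<\epsilon\le\Theta$, a further $O(m^5\Theta^2/\epsilon^2)$ greedy updates yield messages $\delta$ and a consistent pseudomarginal $\tilde\mu$ with*
$$\mathrm{MAP}\le F_\infty(\delta)\le\theta\cdot\tilde\mu+\epsilon\le\mathrm{LP}+\epsilon .$$

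*(b) Suppose $\Gamma$ has no WNU polymorphism. Then for some fixed $k$ there are arbitrarily large $\Gamma$-models, with $\Theta=2$ and $\mathrm{MAP}=\mathrm{LP}$, on which reaching $F_\infty(\delta)\le\mathrm{LP}+\frac12$ from $\delta=0$ takes $2^{\Omega(m)}$ updates. This holds for every update order and every nondecreasing sequence of parameters $\tau\ge1$. Once these models are arc consistent, every allowed tuple occurs in a feasible assignment.*

Pruning can only tighten the relaxation, so (a) also holds with LP taken in the original model. The last sentence of (b) shows that no sound deletion of tuples avoids the lower bound.

## 1.3 Coordinate Minimization Algorithms

A block consists of the messages $\delta_{ci}$, $c\in J$, into one variable $i$. In the max-sum diffusion update, $J$ is a single factor. In the star update, $J$ contains all factors of $i$. In both cases $F_\tau$ is minimized over the block by (Meshi et al., 2014)
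$$\delta_{ci}(x_i)\leftarrow\delta_{ci}(x_i)+\frac1\tau\log\frac{\mu_c(x_i)}{\gamma(x_i)},\qquad\gamma(x_i)=\Big(\mu_i(x_i)\prod_{c'\in J}\mu_{c'}(x_i)\Big)^{1/(|J|+1)},\tag{1.3}$$
where $\mu=\mu(\delta)$. Arc consistency makes all these marginals positive.

Let $P$ be the number of blocks. The **greedy** schedule updates a block containing a gradient coordinate of largest absolute value. The **stochastic** schedule draws a block uniformly. The **cyclic** schedule sweeps through the blocks in a fixed order.

The next lemma uses Pinsker's inequality as in the analysis of Sinkhorn's algorithm by Altschuler et al. (2017).

**Lemma 1.2.** *If an update takes $\delta$ to $\delta^+$ and decreases $F_\tau$ by $\Delta$, then $\|\nabla F_\tau(\delta)-\nabla F_\tau(\delta^+)\|_\infty^2\le\tau\Delta$. In particular, a greedy update has $\Delta\ge\|\nabla F_\tau(\delta)\|_\infty^2/\tau$.*

*Proof.* The gradient at $\delta^+$ vanishes on the updated block, so $\nabla F_\tau(\delta^+)\cdot(\delta-\delta^+)=0$. Thus $\Delta$ is a Bregman divergence of $F_\tau$, and
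$$\tau\Delta=\sum_\alpha K_\alpha,\qquad K_\alpha=\mathrm{KL}\big(\mu_\alpha(\delta^+)\,\|\,\mu_\alpha(\delta)\big).$$
By Pinsker's inequality, $\mu_i(x_i)-\mu_c(x_i)$ changes by at most $\sqrt{K_i/2}+\sqrt{K_c/2}\le\sqrt{\tau\Delta}$. A greedy update sets the largest coordinate to zero, which gives the second claim. □

## 1.4 The Structure of the Consistency Constraints

In Sections 1.4–1.6 we fix a WNU operation $g$ of arity $p$. A model is *closed* if every $A_\alpha$ is closed under $g$. If $g$ is a polymorphism of $\Gamma$, every $\Gamma$-model is closed. Enforcing arc consistency preserves this, since intersections, projections and preimages of closed sets are closed.

### 1.4.1 Messages as Flows

Let $X$ be a nonempty finite set with a WNU operation $g$. A *congruence* is an equivalence relation $\sigma$ on $X$ such that the class of $g(x^1,\dots,x^p)$ depends only on the classes of the arguments. It is *proper* if it has more than one class. Let $V_\sigma$ be the space of real functions that are constant on its classes, and let
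$$U_\sigma=\sum_{\sigma'\supsetneq\sigma}V_{\sigma'} ,$$
where the sum is over strictly coarser congruences.

**Theorem 1.3.** *Choose any complement $W_\sigma$ of $U_\sigma$ in $V_\sigma$, for each congruence $\sigma$. Then $\mathbb R^X=\bigoplus_\sigma W_\sigma$, and $V_\sigma=\bigoplus_{\sigma'\supseteq\sigma}W_{\sigma'}$.*

The proof is in the Appendix. The theorem says that one basis of $\mathbb R^X$ contains a basis of every $V_\sigma$. Classical instances are the Fourier basis for parity checks and the basis of Möbius inversion for semilattices. Applying it to each region separately gives a bounded inverse of $L$.

**Theorem 1.4.** *There is a constant $\kappa\ge1$, depending only on $g$ and $k$, with the following property. Every closed, arc consistent model has a linear map $M$ from collections $u=(u_\alpha)$ to messages such that*
$$\|Mu\|_\infty\le\kappa\|u\|_{\rm osc}\ \text{ for all }u,\qquad ML\delta\text{ is equivalent to }\delta\ \text{ for all }\delta .$$

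*Proof.* **Local decomposition.** For a congruence $\sigma$ of $A_\alpha$, give $V_\sigma$ the inner product $\sum_Ev(E)w(E)$, where $E$ ranges over the classes of $\sigma$. Take $W_\sigma$ to be the orthogonal complement of $U_\sigma$. By Theorem 1.3, each $u_\alpha$ is uniquely a sum of components $u_{\alpha,\sigma}\in W_\sigma$.

The components for proper $\sigma$ are linear in $u_\alpha$ and vanish when $u_\alpha$ is constant. There are finitely many closed relations of arity at most $k$. Hence one constant $\kappa_0$ satisfies
$$\sum_{\sigma\text{ proper}}\ \sum_E|u_{\alpha,\sigma}(E)|\le\kappa_0(\max u_\alpha-\min u_\alpha).\tag{1.4}$$

For $i\in c$, the projection $\pi:A_c\to A_i$ is onto and commutes with $g$. So $\sigma\mapsto\pi^{-1}\sigma$ is an order isomorphism from the congruences of $A_i$ to those of $A_c$ that contain $\ker\pi$, and it matches classes bijectively. The map $w\mapsto w\circ\pi$ therefore takes $V_\sigma$ isometrically onto $V_{\pi^{-1}\sigma}$, and $U_\sigma$ onto $U_{\pi^{-1}\sigma}$. Consequently
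$$w\in W_\sigma\ \Longrightarrow\ w\circ\pi\in W_{\pi^{-1}\sigma}.\tag{1.5}$$

**The graph.** Create a vertex $(\alpha,\sigma,E)$ for each region, proper congruence and class. For each $i\in c$ and each vertex $(i,\sigma,E)$, create an arc $(c,i,\sigma,E)$ from $(c,\pi^{-1}\sigma,\pi^{-1}E)$ to $(i,\sigma,E)$. A real-valued flow $\varphi$ on the arcs defines messages
$$\delta[\varphi]_{ci}=\sum_{\sigma,E}\varphi(c,i,\sigma,E)\,\mathbf 1_E .$$
Writing $\mathrm{in}_\varphi$ for net inflow, we have
$$(L\delta[\varphi])_\alpha=\sum_{\sigma,E}\mathrm{in}_\varphi(\alpha,\sigma,E)\,\mathbf 1_E .\tag{1.6}$$

Fix a rooted spanning tree in each connected component. Given $u$, let $\varphi_u$ be the unique flow on this forest with net inflow $u_{\alpha,\sigma}(E)$ at every non-root vertex. Set $Mu=\delta[\varphi_u]$. By Eq. (1.4), each arc carries at most $\kappa_0\|u\|_{\rm osc}$ in absolute value. An entry of $Mu$ is a sum of at most $d^d$ arc values, one for each proper congruence of $A_i$. This proves the norm bound.

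**Equivalence.** Given $\delta$, write $\delta_{ci}$ as a constant plus $\sum_{\sigma\text{ proper}}w_{ci,\sigma}$, with $w_{ci,\sigma}\in W_\sigma$. Put $\varphi(c,i,\sigma,E)=w_{ci,\sigma}(E)$. Then $\delta$ and $\delta[\varphi]$ differ by constants.

For fixed $\alpha$ and $\sigma$, the function $\sum_E\mathrm{in}_\varphi(\alpha,\sigma,E)\mathbf 1_E$ lies in $W_\sigma$. This is immediate for variables and follows from Eq. (1.5) for factors. By Eq. (1.6) and uniqueness of the decomposition, this function is $(L\delta)_{\alpha,\sigma}$.

Hence $\varphi$ and $\varphi_{L\delta}$ have equal net inflows at all non-root vertices. They also agree at the roots, because net inflows sum to zero in each component. Eq. (1.6) now gives $\delta[\varphi]-ML\delta\in\ker L$. □

The graph has size $O(m)$, so $M$ and $M^\top$ can be applied in $O(m)$ operations. The transpose repairs inconsistent pseudomarginals.

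**Corollary 1.5.** *In the setting of Theorem 1.4, let $\mu$ be a pseudomarginal, $r=\|L^\top\mu\|_1$ and $z=M^\top L^\top\mu$. Then $\mu-z$ is normalized and consistent, though possibly negative. Moreover $\|z\|_\infty\le\kappa r$ and $|\theta\cdot z|\le\kappa r\Theta$.*

*Proof.* For every $u$ we have $|z\cdot u|=|L^\top\mu\cdot Mu|\le\kappa r\|u\|_{\rm osc}$. Taking $u$ to be the indicator of all tuples of one region shows that each $z_\alpha$ sums to zero. Taking the indicator of one tuple, and then $u=\theta$, gives the two bounds. Finally,
$$z\cdot L\delta=L^\top\mu\cdot ML\delta=L^\top\mu\cdot\delta$$
for all $\delta$, so $L^\top z=L^\top\mu$. □

### 1.4.2 Finding an Interior Point

We also need a substitute for the uniform distribution. A model has *margin* $\rho>0$ if some consistent pseudomarginal $\nu$ gives every allowed tuple mass at least $\rho$.

Algorithm 1.1 creates a margin by probing one tuple at a time, as in singleton consistency. Each probe uses scaling as a feasibility test, in the manner of Linial et al. (2000). Put $q=d^k$ and $\eta=1/(2\kappa p^qN^2)$.

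> **Algorithm 1.1** Pruning by Coordinate Descent
>
> **Step 1.** Enforce arc consistency. If a set becomes empty, report infeasibility.
>
> **Step 2.** Probe each region $\alpha$ and tuple $a\in A_\alpha$ in a copy of the model:
> - Replace $A_\alpha$ by $\{a\}$ and enforce arc consistency. Reject $a$ if a set becomes empty.
> - Otherwise run greedy updates from $\delta=0$, with $\theta=0$ and $\tau=1$. Stop when $F_1(\delta)<0$ (reject $a$) or $\|\nabla F_1(\delta)\|_\infty\le\eta$ (accept $a$).
>
> **Step 3.** Replace each $A_\alpha$ by the closure under $g$ of its accepted tuples. If any set changed, return to Step 1.

**Proposition 1.6.** *On a closed model, Algorithm 1.1 makes $O(m^7)$ updates and preserves the feasible assignments. Unless it reports infeasibility, it returns a closed, arc consistent model with margin $1/(2N)$. A corresponding $\nu$ can be computed in polynomial time.*

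*Proof.* Suppose a feasible $x$ has $x_\alpha=a$. It survives arc consistency in the probe of $a$, and Eq. (1.1) gives $F_1\ge0$ throughout. So $a$ is never rejected.

A probe starts with $F_1\le H$, and each update decreases $F_1$ by at least $\eta^2$ by Lemma 1.2. It therefore stops within $H/\eta^2+1=O(m^5)$ updates. The sets stay closed and can only shrink. There are thus at most $N+1$ passes of at most $N$ probes each.

Consider the last pass. Call a pseudomarginal $\mu$ an *$r$-witness* for $a\in A_\alpha$ if $\mu_\alpha(a)=1$ and $\|L^\top\mu\|_1\le r$. Each accepted tuple has an $N\eta$-witness, namely the final $\mu(\delta)$ of its probe, extended by zeros.

Let $\mu^1,\dots,\mu^p$ be $r$-witnesses for $a^1,\dots,a^p\in A_\alpha$. In every region, draw independent tuples from these $p$ distributions and apply $g$. The resulting laws form a pseudomarginal, since the model is closed. This operation commutes with marginalization, and the $\ell_1$ distance between product distributions is at most the sum of the distances between their factors. We therefore obtain a $pr$-witness for $g(a^1,\dots,a^p)$.

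Each $A_\alpha$ is generated from its accepted tuples in at most $q$ rounds. So every allowed tuple has an $r$-witness with $r=p^qN\eta=1/(2\kappa N)$. The average of these witnesses has all entries at least $1/N$ and inconsistency at most $r$. Corollary 1.5 makes it consistent while changing each entry by at most $1/(2N)$. □

The pruning ignores the scores, so one run serves all models with the same constraints. It can be skipped when a margin is already known. For example, for linear codes over a finite abelian group, the uniform distributions are consistent after arc consistency, giving margin $d^{-k}$.

## 1.5 Dual Convergence Rate Analysis

Consider a closed, arc consistent model with margin $\rho$. Define
$$R=2\kappa(\Theta+H/\tau)/\rho,\qquad B=NR .$$
The following takes the place of Lemma 1.9 of Meshi et al. (2014).

**Lemma 1.7.** *Every $\delta$ with $F_\tau(\delta)\le F_\tau(0)$ is equivalent to some $\delta'$ with $\|\delta'\|_\infty\le R$. In particular, $F_\tau$ has a minimizer $\delta^*$ with $\|\delta^*\|_\infty\le R$.*

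*Proof.* Since $\nu$ is consistent and its entries are at least $\rho$,
$$\rho\|\theta^\delta\|_{\rm osc}\le\sum_\alpha\sum_{x_\alpha}\nu_\alpha(x_\alpha)\big(\max\theta^\delta_\alpha-\theta^\delta_\alpha(x_\alpha)\big)=F_\infty(\delta)-\theta\cdot\nu .$$
The right side is at most $F_\tau(0)-\theta\cdot\nu\le\Theta+H/\tau$. Hence
$$\|L\delta\|_{\rm osc}\le\|\theta^\delta\|_{\rm osc}+\Theta\le R/\kappa ,$$
and we may take $\delta'=ML\delta$. A minimizer exists by compactness. □

**Theorem 1.8.** *Start from $\delta=0$. After $T$ greedy updates,*
$$F_\tau(\delta)-F_\tau(\delta^*)\le4\tau B^2/T .$$
*The bound $4P\tau B^2/T$ holds in expectation after $T$ stochastic updates, and deterministically after $T$ cyclic sweeps.*

*Proof.* We follow the recursion of Meshi et al. (2014). Let $e$ be the current error and $v=\|\nabla F_\tau(\delta)\|_\infty$. Convexity at the equivalent point $\delta'$ gives
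$$e\le v\|\delta'-\delta^*\|_1\le2Bv .$$

By Lemma 1.2, a greedy update gains at least $v^2/\tau$. A stochastic update picks the greedy block with probability $1/P$, so it gains at least $v^2/(P\tau)$ in expectation.

During a sweep with gains $\Delta_1,\dots,\Delta_P$, the initially largest gradient coordinate is at some point set to zero. Lemma 1.2 gives
$$v\le\sum_j\sqrt{\tau\Delta_j}\le\Big(P\tau\sum_j\Delta_j\Big)^{1/2},$$
so the sweep gains at least $v^2/(P\tau)$.

In each case $e_{t+1}\le e_t-\beta e_t^2$, with $\beta=1/(4\tau B^2)$ or $\beta=1/(4P\tau B^2)$. In the stochastic case this holds for the expected errors, by Jensen's inequality. While the errors are positive, $1/e_{t+1}\ge1/e_t+\beta$, and the bounds follow. □

## 1.6 Primal Convergence

We keep the assumptions of Section 1.5. Meshi et al. (2014) obtain a feasible primal point by first restoring consistency and then nonnegativity. The same two steps work here with $M^\top$ and $\nu$.

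> **Algorithm 1.2** Recovering a Consistent Pseudomarginal
>
> **Step 1.** Let $\mu=\mu(\delta)$, $r=\|L^\top\mu\|_1$ and $z=M^\top L^\top\mu$.
>
> **Step 2.** Let $\lambda=\kappa r/\rho$ and return $\tilde\mu(\delta)=(\mu-z+\lambda\nu)/(1+\lambda)$.

By Corollary 1.5, the output is normalized, consistent and nonnegative.

**Theorem 1.9.** *Among the first $2T$ greedy iterates from $\delta=0$, some $\delta$ satisfies*
$$F_\tau(\delta)-\theta\cdot\tilde\mu(\delta)\le H/\tau+4\tau B^2/T .$$

*Proof.* For any iterate, Eq. (1.2) and Lemma 1.7 give $F_\tau(\delta)\le\theta\cdot\mu+Rr+H/\tau$. Also
$$\theta\cdot(\mu-\tilde\mu)=\frac{\theta\cdot z+\lambda\,\theta\cdot(\mu-\nu)}{1+\lambda}\le\kappa r\Theta+\lambda\Theta\le Rr .$$
The gap is therefore at most $H/\tau+2B\|\nabla F_\tau(\delta)\|_\infty$.

To find a small gradient we use a two-stage argument, as in Dvurechensky et al. (2018). By Theorem 1.8, updates $T+1,\dots,2T$ gain at most $4\tau B^2/T$ in total. One of them gains at most $4\tau B^2/T^2$. By Lemma 1.2, it starts from a point with $\|\nabla F_\tau\|_\infty\le2\tau B/T$. □

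*Proof of Theorem 1.1(a).* Apply Proposition 1.6, which gives $\rho=1/(2N)$ and does not increase $\Theta$. Take $\tau=2H/\epsilon$, so that $B=O(m^2\Theta)$. With
$$T=\lceil16HB^2/\epsilon^2\rceil=O(m^5\Theta^2/\epsilon^2),$$
Theorem 1.9 gives a gap of at most $\epsilon$. The gap is computable, so it serves as a stopping rule. Finally, $\mathrm{MAP}\le F_\infty\le F_\tau$ and $\theta\cdot\tilde\mu\le\mathrm{LP}$. □

## 1.7 Exponential Lower Bounds

Both lower bounds use a pseudomarginal that is almost consistent but scores too well.

**Lemma 1.10.** *Consider an arc consistent model with $\Theta=2$ and $\mathrm{LP}=0$, in which every label of every $A_i$ occurs in a feasible assignment. Suppose a pseudomarginal $\hat\mu$ has $\theta\cdot\hat\mu=1$ and $\|L^\top\hat\mu\|_1\le2^{1-\ell}$. Then $F_\infty(\delta)\le\frac12$ implies $\|\delta\|_\infty\ge2^{\ell-2}$. Reaching such a point from $\delta=0$ takes at least $2^{\ell-2}/(H+2)$ updates, for any order and any nondecreasing parameters $\tau\ge1$.*

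*Proof.* Eq. (1.1) gives $F_\infty(\delta)\ge1-2^{1-\ell}\|\delta\|_\infty$, which is the first claim.

Neither an update nor an increase of $\tau$ raises the smoothed objective. So for every iterate and every feasible $x$,
$$-\frac1\tau\sum_\alpha\log\mu_\alpha(x_\alpha)=F_\tau(\delta)-f(x)\le F_1(0)-f(x)\le H+2 .$$
Every label occurs in some feasible $x$, and $\mu_c(x_i)\ge\mu_c(x_c)$. Hence all marginals in Eq. (1.3), and their geometric means, lie in $[e^{-\tau(H+2)},1]$. An update thus changes each coordinate by at most $H+2$. □

### 1.7.1 Languages without a WNU Polymorphism

We use two standard facts.

1. If $\Gamma$ contains the singletons and has no WNU polymorphism, there are disjoint nonempty $D_0,D_1\subseteq D$ on which every polymorphism acts as a projection. That is, each polymorphism $h$ has a coordinate $j$ with $h(D_{b_1},\dots,D_{b_n})\subseteq D_{b_j}$ for all bits $b_1,\dots,b_n$. See Maróti and McKenzie (2008), or Zhuk (2021, Lemma 4.5) applied with a prime arity larger than $d$.
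2. A nonempty relation closed under all polymorphisms of $\Gamma$ is a projection of a conjunction of $\Gamma$-constraints and equalities (Geiger, 1968).

*Proof of Theorem 1.1(b).* Read a label in $D_b$ as the bit $b$. Consider the relation on $(D_0\cup D_1)^5$ that requires the five bits to satisfy the full adder equation
$$a+b+z=s+2z^+ .$$
By the two facts, it is defined by a conjunction of $\Gamma$-constraints with a fixed number of auxiliary variables. Equalities can be removed by merging variables, since no two of the five coordinates always agree. An *adder factor* holds this whole conjunction, with its own auxiliary variables. Its size is our $k$.

We build two $\ell$-bit adders that share their inputs and outputs. For $0\le j<\ell$, place adder factors on
$$(a_j,b_j,z_j,s_j,z_{j+1})\quad\text{and}\quad(a_j,b_j,z'_j,s_j,z'_{j+1}),$$
where $z_\ell$ and $z'_\ell$ are the same variable. The score is the bit of $z_0$ minus the bit of $z_0'$. Thus $m=O(\ell)$ and $\Theta=2$.

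**Nothing can be pruned.** Take an allowed tuple of a factor at position $j$. Set all bits at earlier positions equal to its incoming carry. Continue the addition arbitrarily at later positions, and copy the carries to the other adder. Choose labels for these bits that agree with the given tuple, and complete the auxiliary variables separately in each remaining factor. The result is feasible. After arc consistency, each allowed label belongs to an allowed factor tuple, so it too occurs in a feasible assignment.

**The relaxation is tight.** Under a consistent pseudomarginal, the expected bits satisfy the adder equations. Subtracting the two equations at position $j$ gives
$$\mathbb Ez_j-\mathbb Ez'_j=2(\mathbb Ez_{j+1}-\mathbb Ez'_{j+1}).$$
The difference vanishes at $j=\ell$, hence at $j=0$. So $\mathrm{LP}=\mathrm{MAP}=0$.

**The almost consistent point.** Run the first adder with $z_0=1$ and the second with $z'_0=0$, on independent uniform input bits $a_j,b_j$. Represent each bit by a fixed label, and fix a completion of the auxiliary variables for each bit pattern. Let $\hat\mu_c$ be the law of factor $c$ in its own run.

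Every $a_j$, $b_j$ and $s_j$ is uniform in both runs. The carries obey $\Pr[z_{j+1}=1]=\frac14+\frac12\Pr[z_j=1]$, so the two probabilities for the last carry differ by $2^{-\ell}$. Give $z_\ell$ its law in the first run, and give every other variable the law on which its factors agree. Then $\theta\cdot\hat\mu=1$ and $\|L^\top\hat\mu\|_1=2^{1-\ell}$. Lemma 1.10 applies with $H=O(\ell)$. □

A finite penalty $K$ on forbidden tuples does not remove the difficulty. Moving mass $2^{-\ell}$ inside one factor makes $\hat\mu$ consistent. The penalized LP therefore has value at least $1-K2^{-\ell}$, and $K$ must be exponential to bring it near zero.

### 1.7.2 Pruning Cannot Be Omitted

**Proposition 1.11.** *There are arc consistent Horn models with $k=4$ and $\Theta=2$ on which the updates, without pruning, need $2^{\Omega(m)}$ steps to reach $F_\infty\le\mathrm{LP}+\frac12$. This holds for all schedules covered by Lemma 1.10.*

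*Proof.* Use Boolean variables, the score $y-x_\ell$, and one factor imposing $y\to x_0$. For each $0\le j<\ell$, add a factor imposing $x_j\leftrightarrow x'_j$ and a separate factor imposing
$$x_j\to y,\qquad x'_j\to y,\qquad x_j\wedge x'_j\to x_{j+1}.$$
The all-zero and all-one assignments are feasible. The last factor implies $y-x_{j+1}\le(y-x_j)+(y-x_j')$. Consistency then gives $\mathbb Ey-\mathbb Ex_j\le0$ by induction, so $\mathrm{LP}=0$.

Define $\hat\mu$ by setting $y=1$ and letting each of $x_j,x_j'$ be zero with probability $2^{j-\ell}$. These two events coincide in the equality factor. In the four-variable factor make them disjoint, and put $x_{j+1}=x_j\wedge x'_j$. In the first factor put all mass on $(1,1)$. The score is $1$, and the only inconsistency is at $x_0$, with norm $2^{1-\ell}$. Apply Lemma 1.10. □

## 1.8 Discussion

We have shown that smoothed coordinate descent with pruning has a polynomial rate, for every fixed factor size, exactly when the hard constraints have a WNU polymorphism. Unless P = NP, these are exactly the finite languages for which feasibility under evidence is tractable. The exponents in the rate do not depend on the language.

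The bounds on the dual variables are not specific to coordinate descent. Lemma 1.7 supplies the radius needed by gradient and accelerated methods. The first claim of Lemma 1.10 limits any method that changes the messages by a polynomial amount per step.

We have not optimized the exponents, and the constants may grow quickly with $d$ and $k$. Part (b) of Theorem 1.1 lets a factor hold several constraints, and models with one constraint per factor may have a different classification. Proposition 1.11 shows that the languages with a polynomial rate *without* pruning form a strictly smaller class. Describing that class remains open.

## Appendix: The Decomposition of Local Functions

Here we prove Theorem 1.3. The last step adapts an idea from the topological study of such operations (Larose and Zádori, 2005): an operation that acts linearly on an invariant must act as an average, which finiteness forbids.

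*Proof.* Induction from coarse to fine congruences gives $V_\sigma=\sum_{\sigma'\supseteq\sigma}W_{\sigma'}$. Equality is a congruence, so the $W_\sigma$ span $\mathbb R^X$. It remains to show that their sum is direct.

The transitive closure $\sigma\vee\sigma'$ of the union of two congruences is a congruence, and $V_\sigma\cap V_{\sigma'}=V_{\sigma\vee\sigma'}$.

Take a counterexample with $|X|$ minimal. Among sets of congruences closed under coarsening, choose an inclusion-minimal set $I$ for which $\sum_{\sigma\in I}W_\sigma$ is not direct. Let $\sigma_1,\dots,\sigma_s$ be its inclusion-minimal members, and write $V_j,U_j$ for their spaces. The sum over each $I\setminus\{\sigma_j\}$ is direct. Since the $\sigma_j$ are incomparable,
$$V_1\cap V_j\subseteq U_1\qquad(j\ne1).\tag{1.7}$$

Call $(v_1,\dots,v_s)$ a *dependency* if $v_j\in V_j$ and $\sum_jv_j=0$. A nontrivial relation $\sum_{\sigma\in I}w_\sigma=0$, with $w_\sigma\in W_\sigma$, must have $w_{\sigma_1}\ne0$. Assigning each $w_\sigma$ to some $j$ with $\sigma\supseteq\sigma_j$ gives a dependency $(u_j)$ with $u_1\notin U_1$. In particular $s\ge2$, so every $\sigma_j$ is proper and every $U_j$ contains the constants. We will derive $u_1\in U_1$.

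**Step 1: if a dependency has $v_l\in U_l$ for one $l$, then $v_j\in U_j$ for all $j$.** Expand each $v_j$ in the spaces $W_\sigma$ with $\sigma\supseteq\sigma_j$, omitting $W_{\sigma_l}$ for $v_l$. The total is a relation over $I\setminus\{\sigma_l\}$, where the sum is direct. Only $v_j$ contributes to $W_{\sigma_j}$, so that contribution is zero.

**Step 2: $\sigma_1\vee\dots\vee\sigma_s$ has a single class.** Suppose otherwise. Each class is smaller than $X$, and is closed under $g$ because $g(a,\dots,a)=a$. So the theorem holds on each class. Combining the resulting bases gives a basis of $\mathbb R^X$ that contains a basis of every $V_j$. Every basis vector occurring in $u_1$ must also occur in some $u_j$ with $j\ne1$. By Eq. (1.7), $u_1\in U_1$, a contradiction.

**Step 3: $u_j\circ g$ is additive modulo $U_j$.** For a position $l$ and a list $b$ of the other $p-1$ arguments, let $\psi_{l,b}(x)$ be the value of $g$ with $x$ in position $l$. This map preserves all congruences. Composition with it therefore preserves each $V_j$, each $U_j$, and dependencies.

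Suppose $b$ and $b'$ differ in one entry, and the two entries are related by some $\sigma_n$. Then the dependency $(u_j\circ\psi_{l,b}-u_j\circ\psi_{l,b'})_j$ has $n$th component zero. By Step 1,
$$u_j\circ\psi_{l,b}-u_j\circ\psi_{l,b'}\in U_j\quad\text{for all }j.\tag{1.8}$$
By Step 2, such changes connect any two lists. Hence Eq. (1.8) holds for all $b,b'$.

Fix $a\in X$. By the WNU identities, $\psi=\psi_{l,(a,\dots,a)}$ does not depend on $l$. Define
$$h_j(x^1,\dots,x^p)=u_j\big(g(x^1,\dots,x^p)\big)-\sum_{l=1}^pu_j\big(\psi(x^l)\big).$$
By Eq. (1.8), $h_j$ belongs to $U_j$ as a function of each argument separately. Thus $h_j\in U_j^{\otimes p}$. Also $\sum_jh_j=0$.

**Step 4: restriction to the diagonal.** Choose bases of the $W_\sigma$ for $\sigma\in I\setminus\{\sigma_1,\dots,\sigma_s\}$. Their union is linearly independent and contains a basis of each $U_j$. Expand the $h_j$ in tensor products of these vectors.

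A tensor $e_1\otimes\dots\otimes e_p$ occurring in $h_1$ must also occur in some $h_j$ with $j\ne1$. All its factors then lie in $V_1\cap V_j$. This space is closed under pointwise products, so $e_1\cdots e_p\in U_1$ by Eq. (1.7). Setting $x^1=\dots=x^p$ in $h_1$ therefore gives
$$u_1-p\,(u_1\circ\psi)\in U_1 .$$

Composition with $\psi$ preserves $U_1$, so $u_1\circ\psi^n\equiv p^{-n}u_1\pmod{U_1}$ for all $n$. Since $X$ is finite, $\psi^n=\psi^{n'}$ for some $n\ne n'$. As $p\ge2$, this forces $u_1\in U_1$, the required contradiction. □
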